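# Power-law tails without weak links: extended states of signed Erdős–Rényi graphs at large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power-law tails have been observed in the eigenvector components of non-Gaussian random matrices. We ask what happens to their exponent as the non-Gaussianity is turned off. We consider the signed Erdős–Rényi graph of large fixed mean degree $p$, whose non-Gaussianity is $1/p$. We study the intensity $N|\psi_i|^2$ of its extended states, averaged over an energy range that shrinks after $N\to\infty$. We prove that in every window of bulk energies away from zero, however short, the moments of this intensity begin to diverge at an order between $2-7/p$ and $2-1/(3p)$. The tail exponent thus tends to 2, although it is infinite for Gaussian matrices. The divergence also holds for individual eigenvectors, even after those at the eigenvalues of small trees are removed. At almost every single energy in these windows, the tail again lies between two power laws, but its exponent is at least $p/7$. A truncated Cauchy ensemble with the same small non-Gaussianity has an exponentially bounded tail.

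---

The eigenvector intensities $y=N|\psi_i|^2$ of a large matrix from the Gaussian Orthogonal Ensemble (GOE) follow the Porter–Thomas law, all of whose moments are finite. The same limiting law holds in the bulk for Erdős–Rényi (ER) graphs whose mean degree grows as a power of $N$ [1]. Baron [2] classified weak departures from the GOE by three parameters, $\alpha_4$, $\alpha_{\rm het}$ and $\alpha_{\rm cyc}$. He found that the first two give a non-zero eigenvalue compressibility, and associated this with power-law tails in the distribution of $y$. Such tails were seen numerically in the signed ER graph and in a truncated Cauchy ensemble, among others. Their exponents were fitted rather than computed.

More is known when the edge weights are continuously distributed. Cugliandolo, Schehr, Tarzia and Venturelli [3] found numerically a tail whose exponent increases with the mean degree. Baron and Rogers [4] obtained a probability density $\sim y^{-3}$ by an approximate cavity calculation, assuming that the squared weights have positive density at zero. Both works attribute the tail to arbitrarily weak links. The signed graph has no such links.

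Rigorous work at fixed degree has mostly concerned the type of the spectrum. The limiting spectral measure has a dense set of atoms, located at the eigenvalues of finite trees [5]. Bordiga, Cipolloni and Salvi [6] proved that it also has an almost everywhere positive density for every $p>1$. For large $p$, Arras and Bordenave [7] proved that the limiting tree itself has absolutely continuous spectrum. Their moment estimates hold on a set of energies with dense complement, and so do not cover any interval. We know of no earlier proof of a power-law tail for the extended states of this graph.

In this letter, we ask whether the exponent of Ref. [2] diverges in the Gaussian limit $\alpha_4\to0$. We show that it does at almost every fixed bulk energy, but that in every bulk window away from zero it tends to 2. Complete proofs are in the Supplemental Material (SM).

*Random matrix ensemble and quantities of interest*— Let $a$ be a symmetric $N\times N$ matrix with zero diagonal. Its entries above the diagonal are independent, and equal $\pm1/\sqrt p$ with probability $p/2N$ each and zero otherwise. Then $\alpha_4=N\,\mathbb E a_{ij}^4=1/p$ and $\alpha_{\rm het}=\alpha_{\rm cyc}=0$. Our results also hold without the signs. Write $\omega_\nu$ for the eigenvalues, $\psi^{(\nu)}$ for an orthonormal eigenbasis, and $y_i^{(\nu)}=N|\psi_i^{(\nu)}|^2$.

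The graph converges locally to the Galton–Watson tree $T$ with Poisson($p$) offspring, root $o$ and adjacency operator $A$. Let $\mu_o$ be the spectral measure of $A/\sqrt p$ at $o$. By *extended states* we mean its absolutely continuous part, whose density $\rho_o(\omega)$ is the local density of states. We put $\rho=\mathbb E\rho_o$ and define the *intensity*

$$Y(\omega)=\rho_o(\omega)/\rho(\omega).$$

Fix $\kappa\in(0,1)$. A *window* is an interval of positive length contained in $\{\kappa\le|\omega|\le2-\kappa\}$. **All statements below assume that $p$ is fixed and exceeds a constant $p_0(\kappa)$.**

For almost every $\omega$ in a window, $Y(\omega)$ has a direct meaning (SM Section S7). Choose a site $i$ uniformly and average $y_i^{(\nu)}$ over $|\omega_\nu-\omega|<\eta$. The result converges in law to $Y(\omega)$ as $N\to\infty$ and then $\eta\to0$.

Any histogram pools a window $I$ of energies. We therefore let $Y_I$ be $Y(\omega)$ with $\omega$ drawn independently of $T$ from the density proportional to $\rho$ on $I$. Its *tail exponent* is

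$$\beta(I)=\sup\{q:\mathbb EY_I^q<\infty\}=-\limsup_{y\to\infty}\frac{\ln\mathbb P(Y_I>y)}{\ln y}.$$

A probability density $\sim y^{-3}$ corresponds to $\beta=2$. For the GOE, $Y\equiv1$ and $\beta=\infty$.

*The tail exponent in an energy window*— Our main result bounds a truncated inverse participation ratio from both sides.

**Theorem 1.** For every window $I$ and all sufficiently large $y$,

$$y^{1/(3p)}\le\mathbb E\big[Y_I\min(Y_I,y)\big]\le y^{7/p}.$$

Consequently,

$$2-\frac7p\le\beta(I)\le2-\frac1{3p}.$$

The mechanism can be described heuristically. A finite subtree that is almost decoupled from the rest of the graph supports a narrow resonance. If it occurs with probability $\pi$ and its width is much less than $\pi$, it can dominate the density of states at its own energy. A fraction $\pi$ of the states then have intensity $1/\pi$ on a fraction $\pi$ of the sites, which contributes $\pi^{2-q}$ to $\mathbb EY_I^q$. A subtree with $n$ vertices has $\pi\approx e^{-pn}$, and there are exponentially many of them. The sum therefore diverges when $2-q$ falls below a constant times $1/p$.

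The decoupling is supplied by interference. A pendant tree blocks propagation at its own eigenvalues, as in the localised states of quantum percolation [8] and the sprinkled graphs of Knowles and Polzer [9]. We construct exponentially many subtrees whose resonances lie close to such an eigenvalue.

The divergence holds for individual eigenvectors too, and it is not caused by the atoms.

**Theorem 2.** Let $\mathcal S_N$ be any random set of indices with eigenvalues in a window $I$. Suppose that the mean measure of the omitted eigenvalues, $N^{-1}\mathbb E\sum_{\omega_\nu\in I,\,\nu\notin\mathcal S_N}\delta_{\omega_\nu}$, has only singular limit points. Then for all sufficiently large $y$,

$$\liminf_{N\to\infty}\frac1{N^2}\,\mathbb E\sum_{\nu\in\mathcal S_N}\sum_i y_i^{(\nu)}\min\big(y_i^{(\nu)},y\big)\ge y^{1/(3p)}.$$

In particular, $N^{-1}\mathbb E\sum_{\nu\in\mathcal S_N}N^{q-1}\sum_i|\psi_i^{(\nu)}|^{2q}\to\infty$ for every $q>2-1/(3p)$.

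For example, one may omit every state whose eigenvalue belongs to a tree with at most $k_N$ vertices, where $k_N\to\infty$ slowly enough, together with any $o(N)$ further states.

*Single energies and the truncated Cauchy ensemble*— A typical energy misses the narrow resonances, and its tail is much lighter.

**Theorem 3.** For Lebesgue-almost every $\omega$ in a window, there are $c,C>0$, depending on $p$ and $\omega$, such that

$$c\,y^{-C}\le\mathbb P\big(Y(\omega)>y\big)\le C\,y^{-p/7}\qquad(y\ge1).$$

Now let the entries of $a$ instead be Cauchy variables of scale $\pi\sqrt p/2N$, conditioned to lie in $[-1/\sqrt p,1/\sqrt p]$, as in Ref. [2]. Define $Y$ in the same way from the local limit of this ensemble.

**Theorem 4.** For the truncated Cauchy ensemble, there are $c,y_0>0$ depending only on $\kappa$ such that $\mathbb P(Y(\omega)>y)\le e^{-cpy}$ for all $y\ge y_0$ and almost every $|\omega|\le2-\kappa$. Hence $\beta(I)=\infty$ in every window.

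*Further implications*— The Cauchy ensemble has $\alpha_4=1/(3p)$ in the large-$N$ limit, so it shares all three parameters with the signed graph of degree $3p$. These parameters fix the leading-order compressibility in Ref. [2]. Theorems 1 and 4 show that they do not determine whether the intensity has a power-law tail.

Ref. [2] also computes the variance $K_c(\omega,\omega)$ of the local density of states to first order in $\alpha_4$. For the signed graph, this variance is finite almost everywhere by Theorem 3. However, Theorem 1 gives $\int_IK_c(\omega,\omega)\rho(\omega)^{-1}d\omega=\infty$ in every window.

Finally, the proof exhibits extended states that are very unevenly spread. Every window contains subintervals in which all but an arbitrarily small fraction of the absolutely continuous weight lies on an arbitrarily small fraction of the sites (SM Section S6).

*Conclusion*— The extended states of the signed ER graph have power-law tails without any weak links. In a bulk window away from zero, the exponent is $2-\Theta(1/p)$. We have not determined the coefficient of $1/p$, or shown that the upper limit defining $\beta(I)$ is a limit. Our upper bounds concern the averaged intensity $Y$, and only the lower bound is proved for individual eigenvectors. The small values of $p$ used in the numerics of Ref. [2] are not covered.

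---

# Supplemental Material

## S1. General setting and a bound on the Green's function

We use four standard facts.

1. The operator $A$ is almost surely essentially self-adjoint [10].
2. Put $\bar\mu=\mathbb E\mu_o$, and let $B$ be an interval whose endpoints are not atoms of $\bar\mu$. The fraction of eigenvalues of $a$ in $B$ tends to $\bar\mu(B)$ in probability. For uniform $i$, $\sum_{\omega_\nu\in B}|\psi_i^{(\nu)}|^2$ tends to $\mu_o(B)$ in law [10]. On a tree, the signs are removed by a diagonal change of basis.
3. The tree $T$ is unimodular, that is, it obeys the mass transport principle [11].
4. In both ensembles, $g(z)=\int(x-z)^{-1}\mu_o(dx)$ satisfies in law [10, 12]

$$g=-\frac1{z+\Sigma},\qquad\Sigma=\sum_ju_jg_j.$$

Here the $g_j$ are independent copies of $g$, and $(u_j)$ is an independent Poisson process with intensity $\Pi$. For the graph, $\Pi=p\,\delta_{1/p}$. For the Cauchy ensemble, $\Pi(du)=\frac12\sqrt p\,u^{-3/2}du$ on $(0,1/p]$. In both cases $\int u\,d\Pi=1$ and $\int u^2d\Pi\le1/p$.

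The first lemma uses the continuity argument familiar from local laws (see, for example, Ref. [13]).

**Lemma 1.** There is $c_0=c_0(\kappa)>0$ such that, in both ensembles, $\mathbb P(\operatorname{Im}g\ge c_0)\ge1/2$ whenever $|\operatorname{Re}z|\le2-\kappa$ and $0<\operatorname{Im}z\le1$. In the Cauchy ensemble, for these $z$ and all $x\ge2/c_0$, we also have

$$\mathbb P(|g|>x)\le e^{-c_0^2px/4}.\tag{S1}$$

*Proof.* Let $g_{\rm sc}$ be the root of $g^2+zg+1$ in the upper half-plane. The other root is $1/g_{\rm sc}$. We have $|g_{\rm sc}|\le1$, and we choose $c_0$ so that $\operatorname{Im}g_{\rm sc}\ge4c_0$ on the domain. Put $K=2/c_0$ and $h(z)=\mathbb E\min(\operatorname{Im}g,4c_0)$. We claim that $h\ge3c_0$ whenever $h\ge2c_0$ or $\operatorname{Im}z=1$.

Suppose that $h\ge2c_0$. The Poisson Laplace transform and the inequality $1-e^{-x}\ge x/2$ on $[0,1]$ give

$$\mathbb Ee^{-t\operatorname{Im}\Sigma}\le\exp\Big(-c_0t\int_{u\le1/t}u\,d\Pi\Big)=e^{-c_0\sqrt{pt}}.$$

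The equality holds at $t=p$ for the graph, and for all $t\ge p$ in the Cauchy case. Since $|g|\le1/\operatorname{Im}\Sigma$, Markov's inequality with $t=p(c_0x/2)^2$ gives (S1). It does so at $x=K$ for the graph, and for all $x\ge K$ in the Cauchy case. If instead $\operatorname{Im}z=1$, these bounds are trivial because $|g|\le1$.

All limits in the rest of this proof are as $p\to\infty$, uniformly in $z$. The part of $\Sigma$ with $|g_j|>K$ tends to zero in probability. Indeed, for the graph it is non-zero with probability at most $pe^{-c_0p/2}$, and in the Cauchy case its mean modulus is at most $\mathbb E[|g|;|g|>K]\to0$. The remaining part has mean $\bar g=\mathbb E[g;|g|\le K]$ and variance at most $K^2/p$. Thus $\Sigma-\bar g\to0$ in probability.

On the event $|g|\le K$, the quantity $g(z+\bar g)+1=g(\bar g-\Sigma)$ is bounded. Averaging over this event gives

$$(\bar g-g_{\rm sc})(\bar g-1/g_{\rm sc})=\bar g^2+z\bar g+1\to0.$$

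Since $\operatorname{Im}\bar g\ge0$ and $\operatorname{Im}(1/g_{\rm sc})\le-4c_0$, we obtain $\bar g-g_{\rm sc}\to0$. Hence $g-g_{\rm sc}\to0$ in probability, and $h\to4c_0$. This proves the claim.

As $h$ is continuous, $h\ge3c_0$ on the whole domain, so (S1) holds throughout it in the Cauchy case. Finally, $3c_0\le c_0+4c_0\mathbb P(\operatorname{Im}g\ge c_0)$. ∎

*Proof of Theorem 4.* For almost every $\omega$, the limit $g(\omega+i0)$ exists almost surely and has imaginary part $\pi\rho_o(\omega)$. Both bounds in Lemma 1 pass to this limit. The first gives $\rho\ge c_0/2\pi$, in both ensembles. Thus $Y>y$ implies $|g|>c_0y/2$, and (S1) applies. ∎

## S2. Open branches

From now on we consider the graph. Except in Section S7, we use the operator $A$ and the energy $\lambda=\sqrt p\,\omega$, rescaling $I$, $\rho_o$ and $\rho$ accordingly. This leaves $Y$ unchanged. We take $|\operatorname{Re}z|\le(2-\kappa)\sqrt p$ and $0<\operatorname{Im}z\le1$. Constants $c,C$ may depend on $p$, $\kappa$, $I$ and the exponents $q,\epsilon$, but not on $z$.

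Let $g_v$ be the root Green's function of the tree of descendants of $v$. Then $g_v=-1/(z+\sum_wg_w)$, where the sum runs over the children of $v$.

Call every rooted tree $0$-open. Call it $(r+1)$-open if the root and each of its children have at least four children whose subtrees are $r$-open. Call it *open* if it is $r$-open for every $r$. These events decrease with $r$. By local finiteness, a tree is open exactly when the root and each of its children have at least four open children. Openness does not depend on the energy, and open trees are infinite.

**Lemma 2.** We have $\mathbb P(T\text{ is not open})\le\delta:=e^{-0.99p}$. For every $q>0$,

$$\sup_z\mathbb E\big[(\operatorname{Im}g_o)^{-q};\ T\text{ open}\big]<\infty.$$

*Proof.* Suppose that $T$ fails to be $r$-open with probability at most $\delta$. Then it fails to be $(r+1)$-open with probability at most

$$(1+p)\,\mathbb P\big(\mathrm{Poi}(p-1)\le3\big)\le(1+p)^4e^{1-p}\le\delta.$$

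Induction gives the first claim.

Let $Q(t)=\mathbb P(T\text{ open},\operatorname{Im}g_o<1/t)$. For $t\ge\sqrt p/c_0$, Lemma 1 gives $Q(t)\le1/2$ and $\mathbb P(T\text{ open},\operatorname{Im}g_o\ge1/t)\ge1/3$. Call a vertex *bad* if it has at least four open children, but none of its open children has $\operatorname{Im}g\ge1/t$. By Poisson thinning, this has probability at most $(pQ(t))^4e^{-p/3}$.

Suppose that $T$ is open, that $o$ has at most $t^{1/5}$ children, and that neither $o$ nor any of its children is bad. Then $|g_w|\le t$ for every child $w$, and $\operatorname{Im}\sum_wg_w\ge1/t$. For large $t$ it follows that

$$1/\operatorname{Im}g_o\le t\,(|z|+t^{6/5})^2\le t^{7/2}.$$

Since $(1+p)p^4e^{-p/3}\le1/2$, we obtain for large $t$

$$Q(t^{7/2})\le\tfrac12Q(t)^4+e^{-t^{1/5}}.$$

Take $t_0$ large and put $t_j=t_0^{(7/2)^j}$. By induction, $Q(t_j)\le2^{-4^j}$. Because $4>7/2$, the function $Q$ decays faster than every power, uniformly in $z$. ∎

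## S3. Clusters of weak vertices

For neighbours $v,w$, the *branch* $T_{v\to w}$ is the component of $w$ after the edge $vw$ is deleted, rooted at $w$. Call $v$ *strong* if at least two of its branches are open, and *weak* otherwise. If $T_{v\to w}$ is open, then $w$ is strong.

Delete every edge that joins two strong vertices, and call the remaining components *clusters*. Let $\mathcal C$ be the cluster of $o$. Since $T$ is a tree, two strong vertices in the same cluster are never adjacent.

The *type* $\sigma$ of $\mathcal C$ is its isomorphism class as a rooted tree with the strong vertices marked. Let $\pi_\sigma$ be the probability of type $\sigma$. There are at most $8^n$ types with $n$ vertices.

**Lemma 3.** For $n\ge2$, $\mathbb P(|\mathcal C|\ge n)\le e^{-0.32pn}$. Consequently,

$$\sum_\sigma\pi_\sigma^\theta<\infty\qquad\text{for }\theta\ge6.5/p.\tag{S2}$$

*Proof.* If $|\mathcal C|\ge n$, choose a subtree $S\subset\mathcal C$ with $n$ vertices that contains $o$. Let $n_1$ be its number of weak vertices. Let $n_2$ be the number of its strong leaves $w$ for which $T_{v\to w}$ is not open, where $v$ is the neighbour of $w$ in $S$.

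There are at most $n_1$ other strong leaves, because a weak vertex has at most one open branch. There are also at most $n_1$ strong vertices that are not leaves: if $S$ is rooted at a weak vertex, each of them has a weak child. Therefore $n\le3n_1+n_2$.

For $v\in S$, let $T_v^S$ be the component of $v$ after the edges of $S$ are deleted, rooted at $v$. It is not open for any of the $n_1+n_2\ge n/3$ vertices just counted.

The expected number of $n$-vertex subtrees containing $o$ is $p^{n-1}n^{n-1}/n!\le(ep)^n$. By the Mecke formula for Poisson processes, the trees $T_v^S$ may be treated as independent copies of $T$ in an expected sum over these subtrees. A union bound gives

$$\mathbb P(|\mathcal C|\ge n)\le(ep)^n2^n\delta^{n/3}\le e^{-0.32pn}.$$

Finally, (S2) follows from $8e^{-0.32\times6.5}<1$. ∎

The clusters are thus finite, and they are defined without reference to the root. For any set $\mathcal F$ of types, mass transport therefore gives

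$$\mathbb P(\sigma\in\mathcal F)=\mathbb E\,\frac{\#\{v\in\mathcal C:(\mathcal C,v)\in\mathcal F\}}{|\mathcal C|}.\tag{S3}$$

## S4. Comparison with a finite matrix, and the upper bounds

For a type $\sigma$, let $M_\sigma=A_\sigma-i\Gamma_\sigma$. Here $A_\sigma$ is the adjacency matrix and $\Gamma_\sigma$ is the projection onto the strong vertices. Define

$$F_\sigma(z)=\big[(M_\sigma-z)^{-1}\big]_{oo},\qquad r_\sigma(\lambda)=\pi^{-1}\operatorname{Im}F_\sigma(\lambda).$$

The function $F_\sigma$ maps the upper half-plane to itself and is asymptotic to $-1/z$, so $\int r_\sigma\le1$. Taking the trace, and summing over the non-real eigenvalues $\zeta$ of $M_\sigma$ with multiplicity, gives

$$\sum_{v}r_{(\sigma,v)}(\lambda)=\sum_\zeta L_\zeta(\lambda),\qquad L_\zeta(\lambda)=\frac1\pi\frac{|\operatorname{Im}\zeta|}{|\lambda-\zeta|^2}.\tag{S4}$$

Here $(\sigma,v)$ denotes $\sigma$ re-rooted at $v$. Half of the mass of $L_\zeta$ lies within $|\operatorname{Im}\zeta|$ of $\operatorname{Re}\zeta$.

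The next lemma controls the rest of the tree through hyperbolic distance, an idea used in Refs. [7, 14]. Its point is that the error does not grow when a resonance is narrow.

**Lemma 4.** There are random variables $D(z)\ge1$, with $\sup_z\mathbb ED(z)^q<\infty$ for every $q$, such that on the event that $\mathcal C$ has type $\sigma$,

$$D^{-1}\operatorname{Im}F_\sigma\le\operatorname{Im}g_o\le D\operatorname{Im}F_\sigma.$$

*Proof.* Only strong vertices of $\mathcal C$ have neighbours outside $\mathcal C$, and these neighbours are strong children. For strong $v\in\mathcal C$, let $\Sigma_v$ be the sum of $g_w$ over these children. The Schur complement formula gives $g_o=H((\Sigma_v))$, where

$$H(\xi)=\big[(A_\sigma-z-\operatorname{diag}\xi)^{-1}\big]_{oo}$$

and $\operatorname{diag}\xi$ is supported on the strong vertices. Also $F_\sigma=H(i,\dots,i)$. If there are no strong vertices, take $D=1$.

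The function $H$ is holomorphic with positive imaginary part on a product of upper half-planes. Map each factor to the unit disc by $\xi\mapsto(\xi-i)/(\xi+i)$, and restrict $H$ to the complex line through the origin and the image of $(\Sigma_v)$. Put $t=\max_v|\Sigma_v-i|/|\Sigma_v+i|$. Harnack's inequality gives the comparison with the factor

$$\frac{1+t}{1-t}\le\frac4{1-t^2}=\max_v\frac{|\Sigma_v+i|^2}{\operatorname{Im}\Sigma_v}=:D.$$

For any $v\in T$, let $X_v=1+\sum_x1/\operatorname{Im}g_x$, summed over the open children and open grandchildren of $v$. By Lemma 2 and the Poisson offspring law, $X_o$ has all moments bounded uniformly in $z$.

Let $v\in\mathcal C$ be strong. Its open branches leave $\mathcal C$, so $1/\operatorname{Im}\Sigma_v\le X_v$. Each child $w\notin\mathcal C$ is strong, so it has an open child $x$, and $|g_w|\le1/\operatorname{Im}g_x$. Hence $|\Sigma_v+i|\le X_v$, and $D\le\max_{v\in\mathcal C}X_v^3$.

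A vertex of $\mathcal C$ at depth $r$ forces $|\mathcal C|>r$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\mathbb ED^q\le\sum_{r\ge0}\big(p^r\,\mathbb EX_o^{6q}\big)^{1/2}e^{-0.16pr}\le C.\qquad∎$$

On a compact bulk interval containing no eigenvalue of $M_\sigma$, Lemma 4 bounds $\mathbb E[\int(\operatorname{Im}g_o)^2d\lambda;\sigma]$ uniformly in $\operatorname{Im}z$. By Fatou's lemma and weak compactness in $L^2$, the measure $\mu_o$ is almost surely absolutely continuous inside that interval on the event $\sigma$. So its singular part in the bulk lies on a deterministic countable set. It follows that $\rho$ is the density of the absolutely continuous part of $\bar\mu$ there.

Put $D(\lambda)=\liminf_jD(\lambda+i/j)$, which obeys the same moment bounds. For almost every $\lambda$, we have $D^{-1}r_\sigma\le\rho_o\le Dr_\sigma$ almost surely on the event $\sigma$. Hölder's and Markov's inequalities then give, for all $q,\epsilon>0$ and uniformly in $\sigma$ and $\lambda$,

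$$\mathbb E[\rho_o^q;\sigma]\le C\pi_\sigma^{1-\epsilon}r_\sigma^q,\tag{S5}$$

$$\mathbb P\big(\sigma,\ \rho_o\ge c\,\pi_\sigma^\epsilon r_\sigma\big)\ge\pi_\sigma/2,\tag{S6}$$

$$\rho\ge\mathbb E[\rho_o;\sigma]\ge c\,\pi_\sigma^{1+\epsilon}r_\sigma.\tag{S7}$$

*Upper bound in Theorem 1.* Take $q=2-6.6/p$ and $\epsilon$ small. By (S5), (S7) and (S2),

$$\int_I\rho\,\mathbb EY^q=\sum_\sigma\int_I\rho^{1-q}\,\mathbb E[\rho_o^q;\sigma]\le C\sum_\sigma\pi_\sigma^{2-q-\epsilon q}\int r_\sigma<\infty.$$

Now use $Y\min(Y,y)\le Y^qy^{2-q}$. ∎

*Upper bound in Theorem 3.* Let $\theta=6.5/p$. By (S2), $\sum_\sigma\pi_\sigma^\theta r_\sigma$ is integrable. For almost every $\lambda$, therefore, $r_\sigma(\lambda)\le C(\lambda)\pi_\sigma^{-\theta}$ for all $\sigma$. Taking $\epsilon=0.02$ in (S5) gives

$$\mathbb E\rho_o^{p/7}\le C(\lambda)\sum_\sigma\pi_\sigma^{0.05}<\infty.$$

Markov's inequality completes the proof. ∎

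## S5. Exponentially many narrow resonances

Write $R(W)=\int_W\rho$. We construct many well-separated short intervals with large $R$. Labelling separated eigenvalues by rare local configurations is in the spirit of Halperin's argument for the Bernoulli–Anderson model [15].

**Lemma 5.** There is $K<\infty$ such that, for all large $m$, there are $2^m$ points $x_b$ in a fixed compact subset of the interior of $I$. They are at mutual distance at least $e^{-Km}$, and

$$R\big([x_b-\eta_0,x_b+\eta_0]\big)\ge e^{-2.05pm},\qquad\eta_0=2e^{-m^{4/3}}.$$

*Proof.* Since $T$ is bipartite, $\rho_o$ is even. We may thus assume that $I\subset(5,\infty)$. Constants in this proof do not depend on $m$ or $b$.

**Continued fractions.** For a finite rooted tree, put $f=[(\lambda-A)^{-1}]_{oo}$. Along a path with finite trees attached to its vertices,

$$f_j=\frac1{V_j-f_{j+1}},$$

where $V_j$ is $\lambda$ minus the sum of $f$ over the trees attached to vertex $j$. Two solutions with the same $V_j$ satisfy

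$$f_j-\tilde f_j=f_j\tilde f_j\,(f_{j+1}-\tilde f_{j+1}).\tag{S8}$$

For the complete $k$-ary tree of height $h$, the poles of $f$ are $2\sqrt k\cos(j\pi/(h+2))$, $1\le j\le h+1$. These numbers are dense in $\mathbb R$. So we can fix a tree $T_0$ whose function $f_0$ has a pole $\lambda_0$ in the interior of $I$. Write $1/f_0=\lambda-s(\lambda)$, where $s$ is the sum of $f$ over the subtrees of the root's children. Then $s$ is analytic near $\lambda_0$, and $s(\lambda_0)=\lambda_0$.

We use four kinds of attachment:

| Attached to a path vertex | $V$ |
|---|---|
| nothing | $\lambda$ |
| one leaf | $\lambda-1/\lambda$ |
| two copies of each child subtree of $T_0$ | $\lambda-2s$ |
| one copy of $T_0$ | $\lambda-f_0$ |

On a small complex disc $U$ about $\lambda_0$, we have $|\lambda|>5$ and $|V|\ge4.5$ in all four cases. If the terminal value is analytic and has modulus at most $1/4$, the same is then true of every $f_j$ on $U$.

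**The trees.** Let $\ell=\lceil m^{2/3}\rceil$ and $b\in\{0,1\}^m$. Attach three paths to the root of a copy of $T_0$.

- The *code arm* has $\ell$ bare vertices followed by $m$ vertices, the $j$th of which carries $b_j$ leaves.
- The *mirror arm* has $\ell$ vertices with $V=\lambda-2s$.
- The *barrier* has $\ell$ vertices with $V=\lambda-f_0$, followed by one last vertex.

Mark only this last vertex as strong, and call the resulting type $\sigma_b$. Then

$$\Psi_b:=-1/F_{\sigma_b}=\lambda-s-f_{\rm code}-f_{\rm mirror}-f_{\rm barrier},$$

where the barrier has terminal value $1/(\lambda+i)$. Let $\Phi_b$ be the same function with this terminal value replaced by zero.

The functions $\Phi_b$ are analytic and uniformly bounded on $U$, so their first two derivatives are uniformly bounded near $\lambda_0$. On the real diameter of $U$ they are real and satisfy $\Phi_b'\ge1$, since each $f$ is decreasing.

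**Location of the resonances.** At $\lambda_0$ the barrier contributes zero, and the mirror arm has $V=-\lambda_0$. Put $\chi(x)=1/(\lambda_0-x)$, and let $f_*\neq0$ be the value of $f$ at the first of the $m$ coded vertices. With $\chi^\ell$ denoting the $\ell$-fold iterate,

$$\Psi_b(\lambda_0)=\Phi_b(\lambda_0)=\chi^\ell(0)-\chi^\ell(f_*).$$

By (S8), this is non-zero and has modulus at most $16^{-\ell}$. Hence $\Phi_b$ has a real zero $x_b$ with $|x_b-\lambda_0|\le16^{-\ell}$.

For $|\lambda-\lambda_0|\le2\cdot16^{-\ell}$, the pole of $f_0$ forces $|f_j|\le C16^{-\ell}$ at the first $\ell$ barrier vertices. So (S8) gives

$$|\Psi_b-\Phi_b|\le(C16^{-\ell})^{2\ell}\le e^{-2\ell^2}.$$

On the circle $|\lambda-x_b|=e^{-\ell^2}$ we have $|\Phi_b|\ge\frac12e^{-\ell^2}$. By Rouché's theorem, $\Psi_b$ has a zero $\zeta_b$ inside this circle, and $\zeta_b$ is an eigenvalue of $M_{\sigma_b}$.

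This eigenvalue is not real. We have seen that $\Psi_b(\lambda_0)\neq0$. At every other real point of $U$, $f_{\rm barrier}$ is the image of $1/(\lambda+i)$ under an invertible real Möbius map, and the other terms of $\Psi_b$ are real.

**Separation.** For real $\lambda\in U$, every $f_j$ on the code arm lies in $[1/\lambda,5/(4\lambda)]$. At the first position where $b$ and $b'$ differ, the two denominators therefore differ by at least $3/(4\lambda)$. Each step towards the root multiplies the difference by at least $\lambda^{-2}$. Thus

$$|\Phi_b(\lambda)-\Phi_{b'}(\lambda)|\ge\tfrac34\lambda^{-2(\ell+m)-1}.$$

Evaluating this at $x_{b'}$ and using $|\Phi_b'|\le C$ gives $|x_b-x_{b'}|\ge e^{-Km}$.

**Mass.** Suppose that $T$ has exactly the prescribed children at every unmarked vertex, and that the subtree at the marked vertex is open. Each unmarked vertex then has only one infinite branch, so it is weak. The marked vertex and all its children are strong. Hence $\mathcal C$ has type $\sigma_b$.

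The coded part has at most $2m$ vertices. Each has at most two children, and so costs a factor of at least $e^{-p}$. The other $O(\ell)$ vertices have bounded degree. Therefore $\pi_{\sigma_b}\ge e^{-2pm-C\ell}$.

Let $n=|\sigma_b|=O(m)$. By (S3), every re-rooting of $\sigma_b$ has probability at least $\pi_{\sigma_b}/n$. The interval $W=[x_b-\eta_0,x_b+\eta_0]$ carries at least half of the mass of $L_{\zeta_b}$. By (S4), some re-rooting $\sigma$ has $\int_Wr_\sigma\ge1/(2n)$. Now (S7) with $\epsilon=0.01$ gives $R(W)\ge e^{-2.05pm}$ for large $m$. ∎

## S6. The lower bound in a window

The resonances just constructed might be hidden under more probable ones. We show that each peak contributes to the second moment whichever clusters dominate it.

Let $\phi_y(x)=x^2$ for $0\le x\le y$, and $\phi_y(x)=2yx-y^2$ for $x\ge y$. This function is increasing, convex and $2y$-Lipschitz, and $\phi_y(x)\le2x\min(x,y)$. We prove that, for large $y$,

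$$\int_I\rho\,\mathbb E\phi_y(Y)\ge y^{0.335/p}.\tag{S9}$$

Since $R(I)\le1$, this gives the lower bound in Theorem 1. The bounds on $\beta(I)$ then follow from Section S4 and from $Y\min(Y,y)\le Y^qy^{2-q}$ for $1\le q\le2$.

Put $m=\lfloor\ln y/(2.05p)\rfloor$, $t=2.05pm$, $\epsilon=10^{-4}/p$ and $J=\lceil1/\epsilon\rceil$. Fix one of the points $x_b$, and let

$$W_j=[x_b-\eta_j,x_b+\eta_j],\qquad\eta_j=\eta_0e^{2tj},\qquad0\le j\le J.$$

Since $\eta_J=e^{-m^{4/3}+O(m)}$, the intervals belonging to different $b$ are disjoint and lie in $I$ for large $m$. We have $R(W_0)\ge e^{-t}$ and $R(W_J)\le1$. Hence for some $j<J$, the intervals $W=W_j$ and $W'=W_{j+1}$ satisfy

$$R(W)\ge e^{-t},\qquad R(W')\le e^{\epsilon t}R(W).\tag{S10}$$

Let $\mathcal E$ be the event that $M_\sigma$ has a non-real eigenvalue within $\eta_{j+1}/2$ of $x_b$. Off $\mathcal E$, (S4) gives $r_\sigma\le2|\mathcal C|/\eta_{j+1}$ on $W$. Since $\mathbb E[D|\mathcal C|]\le C$,

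$$\mathbb E\Big[\int_W\rho_o;\ \mathcal E^c\Big]\le Ce^{-2t}.\tag{S11}$$

As $\int\rho_o\le1$, it follows that $\mathbb P(\mathcal E)\ge R(W)-Ce^{-2t}$.

On $\mathcal E$, at least half of the mass of some $L_\zeta$ lies in $W'$. By (S4), some re-rooting of the cluster then has $\int_{W'}r\ge1/(2|\mathcal C|)$. Let $\mathcal F$ be the set of types with

$$|\sigma|\le t,\qquad\int_{W'}r_\sigma\ge\frac1{2t},\qquad\pi_\sigma\ge e^{-4t}.$$

Types that meet the first condition but fail the third have total probability at most $2\cdot8^te^{-4t}$. By (S3), Lemma 3 and (S10),

$$\mathbb P(\mathcal F)\ge\frac{\mathbb P(\mathcal E)-\mathbb P(|\mathcal C|>t)}t-2\cdot8^te^{-4t}\ge\frac{R(W)}{2t}.$$

By (S7),

$$\mathbb E\Big[\int_{W'}\rho_o;\ \mathcal F\Big]\ge\frac c{2t}\sum_{\sigma\in\mathcal F}\pi_\sigma^{1+\epsilon}\ge e^{-5\epsilon t}\,\mathbb P(\mathcal F).$$

Consider the measure $\rho(\lambda)d\lambda\otimes\mathbb P$ on $W'\times\mathcal F$. Its total mass is $R(W')\mathbb P(\mathcal F)$. The mean of $Y$ under it is at least $e^{-5\epsilon t}/R(W')$, and this number is at most $e^t\le y$. Jensen's inequality and (S10) give

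$$\int_{W'}\rho\,\mathbb E\phi_y(Y)\ge e^{-10\epsilon t}\,\frac{\mathbb P(\mathcal F)}{R(W')}\ge\frac{e^{-11\epsilon t}}{2t}\ge y^{-12\epsilon}.$$

Sum over the $2^m\ge\frac12y^{0.338/p}$ words $b$ to obtain (S9). ∎

The events $\mathcal E$ for different $b$ concern disjoint discs, so their probabilities sum to at most $\mathbb E|\mathcal C|$. Some $b$ therefore has $\mathbb P(\mathcal E)\le2^{-m}\mathbb E|\mathcal C|$. By (S11), this event carries all but a fraction $Ce^{-t}$ of $R(W)$. This proves the statement about uneven spreading in the main text.

## S7. Eigenvectors of the finite matrix

We return to the variable $\omega$. Let $B\subset I$ be an interval whose endpoints are not atoms of $\bar\mu$, and let $n_B$ be the number of eigenvalues in it. By Fact 2, the average

$$\bar y_i(B)=\frac1{n_B}\sum_{\omega_\nu\in B}y_i^{(\nu)}$$

converges in law to $\mu_o(B)/\bar\mu(B)$ for uniform $i$. By Lebesgue differentiation and Section S4, this ratio tends almost surely to $Y(\omega)$ as $B$ shrinks to almost any $\omega$. This justifies the interpretation of $Y$ in the main text.

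*Proof of Theorem 2.* Pass to a subsequence that realises the lower limit and along which the mean omitted measure converges to a singular measure $\mu'$. Take $B$ whose endpoints also avoid the atoms of $\mu'$.

Replace the omitted intensities by zero and apply Jensen's inequality. The Lipschitz bound on $\phi_y$ gives

$$\sum_{\nu\in\mathcal S_N,\ \omega_\nu\in B}\phi_y\big(y_i^{(\nu)}\big)\ge n_B\,\phi_y\big(\bar y_i(B)\big)-2y\sum_{\nu\notin\mathcal S_N,\ \omega_\nu\in B}y_i^{(\nu)}.$$

Sum over $i$, using $\sum_iy_i^{(\nu)}=N$. Then divide by $N^2$ and take expectations. The lower limit of the left-hand side is at least

$$\Big[\bar\mu(B)\,\mathbb E\phi_y\Big(\frac{\mu_o(B)}{\bar\mu(B)}\Big)-2y\,\mu'(B)\Big]_+.$$

Sum this over the cells inside $I$ of a grid that avoids the atoms, and let the mesh tend to zero. For almost every $\omega$, its cell $B$ satisfies $\bar\mu(B)/|B|\to\rho(\omega)>0$, $\mu'(B)/|B|\to0$ and, almost surely, $\mu_o(B)/|B|\to\rho_o(\omega)$. Fatou's lemma gives

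$$\liminf_N\frac1{N^2}\,\mathbb E\sum_{\nu\in\mathcal S_N}\sum_i\phi_y\big(y_i^{(\nu)}\big)\ge\int_I\rho\,\mathbb E\phi_y(Y).$$

Now (S9) proves the first assertion. For $q\le2$, the second follows from $x\min(x,y)\le x^qy^{2-q}$ on letting $y\to\infty$. For $q>2$, use $x^2\le1+x^q$. ∎

For the example after Theorem 2, note that the limiting mass of any fixed point is at most its mass under $\bar\mu$. If $k_N$ grows slowly enough, a diagonal argument shows that $\mu'$ is dominated by the atomic part of $\bar\mu$.

## S8. The lower bound at a single energy

Fix a transcendental $\lambda\in I$ at which (S6) holds and $0<\rho(\lambda)<\infty$. Almost every $\lambda$ qualifies. Constants may now depend on $\lambda$.

A single vertex has $f=1/\lambda$, and a star with $k>\lambda^2$ leaves has $f=\lambda/(\lambda^2-k)$. These numbers have opposite signs and irrational ratio, so their non-negative integer combinations are dense in $\mathbb R$. We can therefore fix a finite list of attachments whose values $V$ meet every subinterval of $[0,5]$ of length $1/4$.

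Choose $V_0\in[\frac14,\frac12]$ from this list, and put $x_1=V_0$. Given $x_j\in[\frac14,\frac12]$, choose $V_j$ from the list so that

$$x_{j+1}:=V_j-1/x_j\in[\tfrac14,\tfrac12].$$

Let $\sigma$ be the path starting at $o$ with attachments $V_0,\dots,V_L$, followed by one strong vertex. As in Lemma 5, $\pi_\sigma\ge e^{-CL}$.

Along this path, $f_{L+1}=1/(\lambda+i)$ and $f_j=1/(V_j-f_{j+1})$, and all these numbers are non-real. Put $e_j=1/(x_j-f_j)$. Substitution gives

$$e_j=\frac{e_{j+1}+x_j}{x_j^2},\qquad F_\sigma(\lambda)=-e_1.$$

Each step multiplies the imaginary part by at least 4, and $|\operatorname{Im}e_{L+1}|\ge c$. Hence $r_\sigma(\lambda)\ge c\,4^L$.

Apply (S6) with $\epsilon$ so small that $\pi_\sigma^\epsilon\ge2^{-L}$. This gives

$$\mathbb P\big(\rho_o(\lambda)\ge c\,2^L\big)\ge\tfrac12e^{-CL}\qquad\text{for all }L\ge1,$$

which is the lower bound in Theorem 3. ∎
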